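# A Square-Root Law for the Clusters Learned by a Lazily Trained MLP in Causal Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilayer perceptron (MLP) with hand-chosen weights can create attracting token clusters that attention alone does not have. We ask how many such clusters gradient descent creates. In the projected causal attention–MLP dynamics on $\mathbb S^{d-1}$, we train a bias-free GELU or SiLU MLP of width $m$ to make $N$ uniformly random directions equilibria. Training is gradient flow in the lazy scaling, started from a zero output matrix, and $d\ll N\ll m\ll d^2$ by polylogarithmic factors.

For orthogonal value matrices that satisfy two trace conditions, such as typical Haar matrices, we prove a sharp transition at $N_*=c_\sigma\sqrt{md}$. The constant is explicit and is about $0.211$ for GELU. The loss tends to zero on both sides of the transition. Below it, with high probability, every target is an attracting cluster for all queries, keys and prefix lengths. Above it, none is, and a semicircle law gives the number of unstable directions.

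This limit comes from training. Suitable weights store $\lfloor m/2\rfloor$ clusters, and one added penalty term lets gradient flow store $m/\mathrm{polylog}(d)$ on the same random hidden layer.

## 1 Introduction

In attention-only models of deep Transformers, the directions at which all tokens can synchronize and rest are eigendirections of the value matrix (Geshkovski et al., 2025; Karagodin et al., 2024). Anonymous (2026) showed that an MLP removes this restriction. For any direction $s$ that is not an eigendirection, a rank-one output matrix turns $\pm s$ into sinks of every finite causal prefix, whatever the queries and keys.

That construction prescribes one direction, and its authors note that it does not show that training would select the attractor (their Remark C.3). Two questions therefore remain. How many clusters can an MLP hold? How many does gradient descent produce?

The second question is not about fitting. A loss can force a direction to be an equilibrium while placing no constraint on its stability. Radhakrishnan et al. (2020) observed that overparameterized autoencoders nevertheless turn their training examples into attractors. To our knowledge, no sharp finite-width threshold for this effect has been proved.

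**Our main contributions.** We study uniformly random target directions in the model of Anonymous (2026), with hidden width $m$.

- **The architecture holds order $m$ clusters.** For GELU or SiLU and any non-scalar value matrix, $\lfloor m/2\rfloor$ targets can be stored. No weights store more than $(2md+d^2)/(d-1)$, which is of order $m$ when $m\ge d$ (Theorem 3.1).
- **Lazy training has a sharp threshold at order $\sqrt{md}$.** For $d\ll N\ll m\ll d^2$ and orthogonal value matrices satisfying (6), we determine the limiting Jacobian spectrum at every target. All targets lose stability together at an explicit $N_*$, although they are still fitted exactly (Theorem 3.2). The threshold is the same for all queries, keys and prefix lengths (Theorem 4.1). This is our main result.
- **The linear part of the MLP causes the gap.** In the same range of sizes, penalizing the product of the two MLP matrices makes gradient flow on the output matrix store all targets. This holds for every bounded value matrix that is far from scalar (Theorem 4.2).

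**Organization.** Section 2 defines the dynamics and the training. Section 3 treats the first token and Section 4 the later ones. Section 5 explains the mechanism. Related work and complete proofs are in the appendix.

## 2 Background: Training the Projected Causal-Attention–MLP Dynamics

**Dynamics.** Let $\mathsf P_x=I-xx^\top$. Tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$ evolve by

$$\dot x_\ell=\mathsf P_{x_\ell}\,\mathrm{MLP}\Big(\mathsf P_{x_\ell}\sum_{j\le\ell}a_{\ell j}Vx_j\Big),\qquad a_{\ell j}=\frac{e^{\beta\langle Qx_\ell,Kx_j\rangle}}{\sum_{k\le \ell}e^{\beta\langle Qx_\ell,Kx_k\rangle}}.\tag{1}$$

Here $\mathrm{MLP}(z)=m^{-1/2}W_2\,\sigma(W_1z)$, with $W_1\in\mathbb R^{m\times d}$ and $W_2\in\mathbb R^{d\times m}$. With $h(x)=\mathsf P_xVx$, the first token obeys $\dot x=\mathsf P_x\mathrm{MLP}(h(x))$.

**Activation.** We assume

$$\sigma(t)=t/2+\psi(t),$$

where $\psi$ is even, nonnegative, nonconstant and $C^2$, with $\psi'$ and $\psi''$ bounded. GELU has $\psi(t)=\frac t2\operatorname{erf}(t/\sqrt2)$, and SiLU has $\psi(t)=\frac t2\tanh(t/2)$. For $g\sim\mathcal N(0,1)$, put

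$$\kappa=\operatorname{Var}\psi(g),\qquad \nu=\mathbb E\,\psi'(g)^2 .$$

**Stored clusters.** If $\mathrm{MLP}(h(s))=s$, then $(s,\dots,s)$ is an equilibrium of (1). We use its linearization from Anonymous (2026). All values equal $Vs$ there, so the variations of the attention weights cancel. The Jacobian is block lower triangular, and its $\ell$-th diagonal block is $A_s(1/\ell)$, where on $T_s=s^\perp$

$$A_s(\alpha)=\mathsf P_s\,J(h(s))\,M_\alpha-I,\qquad M_\alpha=\alpha\mathsf P_sV-s(Vs)^\top-\langle s,Vs\rangle I.\tag{2}$$

Here $J(z)$ is the derivative of the MLP at $z$.

We call $s$ *stored* if $(s,\dots,s)$ is a hyperbolic sink for every $L,Q,K$. When $\mathrm{MLP}(h(s))=s$, this means that every $A_s(1/\ell)$ has its spectrum in the open left half-plane.

**Training.** The targets $s_1,\dots,s_N$ are independent and uniform on $\mathbb S^{d-1}$, and $V$ is fixed. Initially $W_2=0$, and $W_1$ has i.i.d. $\mathcal N(0,1)$ entries independent of the targets. We minimize

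$$\mathcal L=\frac12\sum_{j=1}^N\big|\mathrm{MLP}(h(s_j))-s_j\big|^2\tag{3}$$

by the gradient flow

$$\dot W_2=-\nabla_{W_2}\mathcal L,\qquad \dot W_1=-\gamma\nabla_{W_1}\mathcal L,\qquad \gamma\in[0,1].\tag{4}$$

The value $\gamma=1$ trains both layers in the lazy scaling (Jacot et al., 2018; Chizat et al., 2019). The value $\gamma=0$ freezes the hidden layer.

**Regime.** Let $\lambda_d=(\log d)^{A}$, where $A$ is a sufficiently large absolute constant. Our training results let $d\to\infty$ with

$$d\lambda_d\le N\le m/\lambda_d,\qquad m\le d^2/\lambda_d.\tag{5}$$

For example, if $m=d^{\,a}$ with $1<a<2$, every constant multiple of $\sqrt{md}$ is an admissible $N$. "With high probability" means with probability tending to one.

## 3 First-Token Analysis: How Many Clusters Does Training Create?

We first find what the architecture allows when the weights are unrestricted.

**Theorem 3.1** (Capacity of the architecture)**.** *Let $d\ge2$ and let $\sigma$ be GELU or SiLU.*

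(i) *If $V$ is not a multiple of the identity and $N\le m/2$, then almost surely some $W_1,W_2$ store all targets.*

(ii) *If $N>(2md+d^2)/(d-1)$, then almost surely no $V,W_1,W_2$ make all targets hyperbolic equilibria of the first token.*

For training we take a value matrix with

$$V^\top V=I,\qquad |\operatorname{tr}V|\le\sqrt d,\qquad \operatorname{tr}V^2\ge-d/2 .\tag{6}$$

A Haar orthogonal matrix satisfies (6) with high probability. Every traceless diagonal sign matrix satisfies it too.

**Theorem 3.2** (Square-root law)**.** *Assume (5) and (6), fix $\theta\in(0,1)$, and set*

$$N_*=\frac{\kappa}{\sqrt\nu}\sqrt{md},\qquad \varsigma=2\sqrt{\frac{\nu d}{m}},\qquad \varepsilon=\frac{4\kappa d}{N}.$$

*With high probability, the flow (4) converges to weights with $\mathcal L=0$, and the following statements hold at these weights for all targets $s$ simultaneously.*

(i) ***Spectrum.*** *One eigenvalue of $A_s(1)$ equals $-1-d^{-1}\operatorname{tr}V^2+o(1)$. The other eigenvalues $\zeta$ lie within $o(\varsigma+\varepsilon)$ of the interval $[-\varepsilon-2\varsigma,\,-\varepsilon+2\varsigma]$. If $N\ge\theta N_*$, the empirical distribution of $(\zeta+\varepsilon)/\varsigma$ tends to the semicircle law on $[-2,2]$.*

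(ii) ***Below the threshold.*** *If $N\le(1-\theta)N_*$, then $s$ is a hyperbolic sink of the first token. It attracts every initial state with $|x-s|\le1/\lambda_d$.*

(iii) ***Above the threshold.*** *If $N\ge(1+\theta)N_*$, then $s$ is unstable. The fraction of eigenvalues of $A_s(1)$ with positive real part is*

$$\frac1{2\pi}\int_{2N_*/N}^{2}\sqrt{4-t^2}\,dt+o(1).$$

**Remark 3.3** (The GELU constant)**.** Gaussian integration by parts gives

$$\kappa=\frac1{12}+\frac1{2\sqrt3\,\pi}-\frac1{4\pi},\qquad \nu=\frac1{12}+\frac{2}{3\sqrt3\,\pi},\qquad N_*\approx0.2108\sqrt{md}.$$

Fitting $N$ targets imposes $Nd$ equations. In the regime (5), the fitted targets attract only once the output matrix has about $22.5\,N^2$ entries.

## 4 Subsequent-Token Analysis: Learned Clusters of Whole Prefixes

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, with high probability, all eigenvalues of $A_s(1/\ell)$ have real part at most $-1/4$, for every target $s$ and every $\ell\ge2$. Consequently all targets are stored if $N\le(1-\theta)N_*$. If $N\ge(1+\theta)N_*$, then $(s,\dots,s)$ is unstable for every target and every $L,Q,K$.*

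The linear part of the MLP is proportional to $W_2W_1$. Suppressing it removes the threshold.

**Theorem 4.2** (Nearly optimal capacity with a penalty)**.** *Assume (5). Suppose that, for a constant $C_0$,*

$$\|V\|_{\rm op}\le C_0,\qquad \|V-(d^{-1}\operatorname{tr}V)I\|_F^2\ge d/C_0 .$$

*Freeze $W_1$ at its initial value, and run gradient flow from $W_2=0$ on $\mathcal L+\frac1{2m}\|W_2W_1\|_F^2$. With high probability, the limit has $\mathcal L=0$ and*

$$\max_{j\le N}\ \sup_{\alpha\in[0,1]}\|A_{s_j}(\alpha)+I\|_{\rm op}=o(1).$$

*In particular, all targets are stored, for $N$ as large as $m/\lambda_d$.*

Stored clusters can also coexist within one prompt.

**Corollary 4.3** (Several groups)**.** *Suppose that distinct targets $s_1,\dots,s_N$ are stored and $\mathcal L=0$. Let $Q=K=I$ and fix $L$. For all sufficiently large $\beta$, each of the $N^L$ configurations $(s_{j_1},\dots,s_{j_L})$ has a hyperbolic sink of (1) nearby, at a distance that tends to zero as $\beta\to\infty$.*

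## 5 Ideas behind the proof

For orthogonal $V$, the input $h(s)$ is close to $Vs$. When $N\gg d$, the cheapest way to fit (3) is to undo the attention, so that $\mathrm{MLP}(z)\approx V^\top z$. This map leaves all but one tangent direction neutral. Two small corrections then decide stability.

The first correction is stabilizing. On the training set, the even features act like a ridge penalty of size $\kappa$. The learned linear map is therefore about $(1-\varepsilon)V^\top$, and the even features supply the missing $\varepsilon s$ at each target. This shifts the spectrum by $-\varepsilon$.

The second correction comes from finite width. The neurons that implement the linear map also emit their even parts. If $w_k$ are the rows of $W_1$, these contribute

$$\frac2m\sum_k\psi'(\langle w_k,h(s)\rangle)\,w_kw_k^\top$$

to the derivative. On $h(s)^\perp$, this matrix is close to $\varsigma$ times a matrix of the Gaussian orthogonal ensemble (GOE), so its upper spectral edge is $2\varsigma$. The equation $\varepsilon=2\varsigma$ is exactly $N=N_*$.

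The difficulty is that both corrections tend to zero, while the trained weights depend on every target and every neuron. We use a symmetry. Negating a target or a neuron leaves the even features unchanged and negates the corresponding linear features. An exact formula for the Jacobian then writes each delicate error term as a sum with independent random signs.

## 6 Conclusion and Limitations

In the setting of Theorem 3.2, gradient descent creates non-spectral clusters although the loss contains no stability term. It does so up to $N_*\asymp\sqrt{md}$ targets, well short of the order $m$ that the architecture permits. The training loss tends to zero on both sides of this transition.

**Limitations.** The sharp constant requires (6), lazy training, a zero initial output matrix, and the regime (5). It does not cover $m$ proportional to $d$, feature learning, biases or gated MLPs. The loss prescribes the targets and is not a language-modelling loss. Theorem 3.1 leaves a constant-factor gap for $m\ge d$, and Theorem 4.2 leaves a polylogarithmic one. We do not count attractors other than the targets, and we report no experiments.

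# Appendix

## A Related Works

**MLPs in token dynamics.** The model (1), the blocks (2) and the case of one prescribed direction are due to Anonymous (2026). For additive feed-forward terms, Mudarisov et al. (2026) give local stability criteria, Maranzatto et al. (2026) construct steering fields, and Álvarez-López et al. (2026) describe mean-field critical points. Yi (2026) finds stable clusters outside the value spectrum without an MLP. These results concern given or designed weights.

**Attractors created by learning.** Capacity questions for attractor networks go back to Hopfield (1982). With a frozen hidden layer, our trained matrix is a feature-space version of the pseudo-inverse rule studied by Kanter and Sompolinsky (1987). The closest works are Radhakrishnan et al. (2020), whose proof treats one training example, and Jiang and Pehlevan (2020), who treat sigmoid autoencoders at infinite width. The term that produces our threshold vanishes at infinite width.

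**Fact storage.** Garcia et al. (2026) construct efficient fact-storing MLPs. Barnfield et al. (2026) and Giorlandino et al. (2026) study sharp thresholds for linear memories. Their criterion is correct decoding. Ours is dynamical stability, which fails while every output is still exact.

**Borrowed ideas.** The ridge effect of nonlinear features is due to El Karoui (2010) and Ghorbani et al. (2021). The semicircle limit of centered Wishart matrices goes back to Bai and Yin (1988). Bai and Lee (2020) use random neuron signs to suppress a linear term, for a different purpose. Lemma B.4 is a lazy-training argument in the spirit of Chizat et al. (2019).

## B Main Theory

### B.1 Model and terminology

We write $\|\cdot\|$ for the operator norm and $^+$ for the pseudo-inverse. Constants $c,C$ may depend on $\sigma,\theta,C_0$.

The notation $a\prec b$, or $a=O_\prec(b)$, means that $a\le C(\log d)^{k}b$ with probability $1-O(d^{-3})$. The exponent $k$ is absolute and does not depend on $A$. Since $N\le d^2$, such estimates hold for all targets together with high probability. Put

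$$\delta=\sqrt{d/m},\qquad \omega=\delta+d/N\asymp\varsigma+\varepsilon,\qquad \eta=\sqrt{d/N}+\sqrt{N/m}+\sqrt m/d .$$

Under (5), $\eta\le3\lambda_d^{-1/2}$. We use finitely many estimates, so $O_\prec(\eta)=o(1)$ once $A$ is large. We also use

$$\omega\le\eta,\qquad d^{-1/2}\le\eta\,\delta,\qquad \sqrt N/d\le\sqrt{N/m}.$$

**Standard tools.** Besides scalar concentration inequalities, we use three results.

1. Let $Y\in\mathbb R^{d\times n}$ have independent columns, uniform on the sphere or $\mathcal N(0,I/d)$. With probability $1-2e^{-t^2}$, every unit $x$ satisfies $\big|\sqrt d\,|Y^\top x|-\sqrt n\big|\le C(\sqrt d+t)$ (Vershynin, 2018, Theorem 4.6.1).
2. Let $Z_k$ be independent centered matrices of dimensions at most $d^2$, with $\|Z_k\|\le R$. Let $v$ be the larger of $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$. Then $\|\sum Z_k\|\prec\sqrt v+R$ (matrix Bernstein; Tropp, 2012).
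3. Let $G=(Z+Z^\top)/\sqrt{2d}$, where $Z$ is a standard Gaussian square matrix of size $d-O(1)$. We call $G$ a GOE matrix. For each fixed tolerance, with probability $1-e^{-cd}$, its norm is within that tolerance of $2$, and so is its spectral distribution of the semicircle law (Anderson et al., 2010).

**Features.** Let $h_j=h(s_j)$, $S=[s_1,\dots,s_N]$ and $\Lambda=\operatorname{diag}(\langle s_j,Vs_j\rangle)$. Then

$$H:=[h_1,\dots,h_N]=VS-S\Lambda.$$

From the initial $W_1$, with rows $w_k$, define

$$X=\frac{W_1}{2\sqrt m},\qquad F=\frac{\psi(W_1H)}{\sqrt m},\qquad D(z)=\frac{\operatorname{Diag}(\psi'(W_1z))\,W_1}{\sqrt m}.$$

The feature matrix is $\Phi=XH+F$, and the feature map has derivative $X+D(z)$. Let $\Pi$ be the orthogonal projection onto the range of $F$, and let $\Pi^\perp=I-\Pi$.

We fix one target $s=s_i$ and write

$$h=h_i,\qquad \hat h=h/|h|,\qquad D=D(h),\qquad P=\mathsf P_s,\qquad P'=\mathsf P_{\hat h}.$$

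Assume (5) and the hypothesis on $V$ in Theorem 4.2, which (6) implies. Tool 1 and concentration on the sphere give

$$\begin{gathered}c\le|h_j|\le C,\qquad \max_{j\ne l}|\langle h_j,h_l\rangle|\prec d^{-1/2},\qquad \|S\|+\|H\|\le C\sqrt{N/d},\\ X^\top X=\tfrac14I+O(\delta),\qquad \sup_z\|D(z)\|\le C,\qquad \max_k|w_k|\le2\sqrt d .\end{gathered}\tag{7}$$

Under (6), we also have $\|\Lambda\|\prec d^{-1/2}$ and $|h_j|^2=1-\Lambda_{jj}^2$.

**Symmetry.** Call a matrix *target-even* if negating any targets changes it by at most an overall sign. Define *neuron-even* in the same way for the rows of $W_1$. The matrices $F,\Pi,\Lambda,P',D$, and $D(z)-D(z')$ for fixed $z,z'$, have both properties.

Lemma B.1 gives

$$\|SE\|+\|HE\|\prec\|E\|+d^{-1/2}\|E\|_F\quad\text{for target-even }E,\tag{8}$$

$$\|X^\top E\|\prec\delta\|E\|+m^{-1/2}\|E\|_F\quad\text{for neuron-even }E.\tag{9}$$

When $E$ has rank at most $d$, the Frobenius terms can be dropped. Taking $E=\Pi$ in (9) gives $\|\Pi X\|\prec\sqrt{N/m}$, and hence

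$$\Gamma:=X^\top\Pi^\perp X=\tfrac14I+O_\prec(\eta).\tag{10}$$

### B.2 Proofs of the main theorems

**Proof of Theorem 3.1.** (i) Almost surely no target is an eigendirection, so every $h_j$ is nonzero. Moreover $h_l\perp s_l$, while almost surely $\langle h_j,s_l\rangle\ne0$ for $j\ne l$. Thus no two of the $h_j$ are parallel.

The function $b(t)=\frac12\sigma(2t)-\sigma(t)$ is positive for $t\neq0$, and $b,b'$ decay exponentially. Let $t_*$ maximize it. Choose $n_j\perp h_j$ with $\langle n_j,h_l\rangle\ne0$ for all $l\ne j$, and put

$$f_j(z)=b\big(\langle t_*h_j/|h_j|^2+\rho\,n_j,\ z\rangle\big).$$

Each $f_j$ uses two neurons. As $\rho\to\infty$, the matrix $\Psi=(f_j(h_l))_{j,l}$ tends to $b(t_*)I$. Also $\nabla f_j(h_l)\to0$ for $l\ne j$, and $\nabla f_j(h_j)=0$.

The MLP $z\mapsto S\Psi^{-1}(f_j(z))_j$ sends $h_l$ to $s_l$, and its derivative there tends to zero. By (2), $A_{s_l}(\alpha)\to-I$ uniformly in $\alpha\in[0,1]$.

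(ii) Consider all tuples $(V,W_1,W_2,s_1,\dots,s_N)$ in which each $s_j$ is a nondegenerate zero of the first-token field. By the implicit function theorem, they form a $C^1$ manifold of dimension $2md+d^2<N(d-1)$. Its projection to $(\mathbb S^{d-1})^N$ has measure zero. □

**Proof of Theorem 3.2.**

*Step 1: reduction to least squares.* Set

$$\Theta=HF^+,\qquad U=\Theta X,\qquad T=H(F^\top F)^{-1}H^\top.$$

Lemma B.2, and (9) with $E=\Theta^\top$, give

$$\|F^+\|\le C,\qquad \|U\|\prec\sqrt{N/m},\qquad T=\frac N{\kappa d}\big(I+O_\prec(\eta)\big).\tag{11}$$

For $a\in\mathbb R^N$, (10) gives $|\Phi a|\ge|\Pi^\perp XHa|\ge c|Ha|$. It follows that

$$|a|\le C|Fa|\le C(|\Phi a|+|Ha|)\le C|\Phi a|.$$

So $\Phi$ is injective, and $\|\Phi^+\|+\|H\Phi^+\|\le C$. Since $S=V^\top(H+S\Lambda)$ and $\|S\Lambda\|\prec\sqrt N/d$, also $\|S\Phi^+\|\le C$.

By Lemma B.4, the flow converges to zero loss, and the trained derivative satisfies

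$$J(z)=S\Phi^+\big(X+D(z)\big)+O(\eta\omega)\qquad\text{for all }|z|\le2.\tag{12}$$

*Step 2: an exact formula.* We evaluate $E=\Phi^+(XZ+B)$ in two cases:

- $(Z,B)=(I,D)$;
- $(Z,B)=(0,\,D(z)-D(z'))$, with $z,z'$ in a fixed $d^{-10}$-net of the ball of radius $2$.

Lemma B.1 covers all these matrices simultaneously. Put

$$\Delta=HE-Z,\qquad \varrho=\Phi E-XZ-B=X\Delta+FE-B,\qquad \Omega=X^\top\varrho .$$

The normal equation $\Phi^\top\varrho=0$ reads $F^\top\varrho=-H^\top\Omega$. Applying $F^+$ to the definition of $\varrho$ gives

$$E=F^+B-F^+X\Delta-(F^\top F)^{-1}H^\top\Omega .\tag{13}$$

Multiplying by $H$ gives

$$T\Omega=\Theta B-Z-(I+U)\Delta.\tag{14}$$

Next, $\Pi\varrho=-\Theta^\top\Omega$ and $\Pi^\perp\varrho=\Pi^\perp(X\Delta-B)$. Adding these and multiplying by $X^\top$ yields $(I+U^\top)\Omega=\Gamma\Delta-X^\top\Pi^\perp B$. Eliminating $\Omega$, we obtain

$$\big[\Gamma+(I+U^\top)T^{-1}(I+U)\big]\Delta=X^\top\Pi^\perp B-(I+U^\top)T^{-1}(Z-\Theta B).\tag{15}$$

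The bracket equals $\frac14I+O_\prec(\eta)$. Let $b=\|Z\|+\|B\|$. By (8) and (9), $\|\Theta B\|\prec b$ and $\|X^\top\Pi^\perp B\|\prec\delta b$. Hence (15) and (14) give

$$\|\Delta\|\prec\omega b,\qquad \|\Omega\|\prec(d/N)\,b.$$

Now multiply (13) by $S\Lambda$. The first term is $O_\prec(d^{-1/2}b)$ by (8). The second is $O_\prec(\omega b\sqrt N/d)$ and the third is $O_\prec(d^{-1/2}b)$, by multiplying norms. Since $S=V^\top(H+S\Lambda)$,

$$SE=V^\top(Z+\Delta)+O_\prec(\eta\omega b).\tag{16}$$

In the first case, Lemma B.2 gives $\|\Pi DP'\|\prec\eta$. So $\|\Theta DP'\|\prec\eta$ by (8), and $\|X^\top\Pi DP'\|\prec\eta\delta$ by (9). From (11), (12), (15) and (16),

$$J(h)=V^\top(I+\Delta)+O_\prec(\eta\omega),\qquad \|\Delta\|\prec\omega,\tag{17}$$

$$P'\Delta P'=4P'X^\top DP'-\varepsilon P'+O_\prec(\eta\omega).\tag{18}$$

In the second case, use Lemma B.1(a) with the weights $(\psi'(\langle w_k,z\rangle)-\psi'(\langle w_k,z'\rangle))^2$. They are bounded, and their sum is at most $Cm|z-z'|^2$. Thus $\|B\|\prec\delta+|z-z'|$. The map $D(\cdot)$ is $C\sqrt d$-Lipschitz, so the estimate (16) extends from the net. With (12),

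$$\|J(z)-J(z')\|\prec\omega\,(|z-z'|+\eta)\qquad\text{for all }|z|,|z'|\le2.\tag{19}$$

From now on, $\Delta$ refers to the first case.

*Step 3: the tangent Jacobian.* Put $u=PV^\top s$ and $v=u+h$. Both lie in $T_s$, and

$$\tau:=\langle u,v\rangle=1+\langle s,V^2s\rangle-2\langle s,Vs\rangle^2=1+d^{-1}\operatorname{tr}V^2+o(1)\ge\tfrac13 .$$

From (2), on $T_s$,

$$PV^\top M_\alpha=\alpha I-u(\alpha u+h)^\top+O_\prec(d^{-1/2}).\tag{20}$$

Since $|h-Vs|\prec d^{-1/2}$, there is an isometry $\iota:T_s\to h^\perp$, determined by $s$, within $O_\prec(d^{-1/2})$ of $V|_{T_s}$.

On $T_s$, the matrix $M_1$ is the derivative of $h(\cdot)$. Differentiating $|h(x)|^2=1-\langle x,Vx\rangle^2$ gives $\|h^\top M_1P\|\prec d^{-1/2}$. Therefore $M_1=\iota PV^\top M_1+O_\prec(d^{-1/2})$ on $T_s$. With (17) and (20),

$$A_s(1)+I=(I+\iota^\top\Delta\iota)(I-uv^\top)+o(\omega).$$

By (18) and Lemma B.3, there is a matrix $G$ on $T_s$, which is GOE conditionally on the targets, such that

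$$A_s(1)=-uv^\top+\mathcal B,\qquad \mathcal B=(\varsigma G-\varepsilon I)(I-uv^\top)+o(\omega).\tag{21}$$

In particular, $\|\mathcal B\|=O(\omega)$.

*Step 4: the spectrum.* The splitting $T_s=\mathbb Ru\oplus v^\perp$ is well conditioned, because $\tau\ge1/3$. Let $\pi=I-uv^\top/\tau$ be its projection onto $v^\perp$. In this splitting,

$$A_s(1)=\begin{pmatrix}-\tau+b_{11}&b_{12}\\ b_{21}&B_{22}\end{pmatrix},\qquad B_{22}=\pi\mathcal B|_{v^\perp},$$

where $b_{11},b_{12},b_{21},B_{22}$ are $O(\omega)$.

By the contraction principle, some row vector $p=O(\omega)$ solves

$$(-\tau+b_{11})p+b_{12}=p(B_{22}+b_{21}p).$$

The graph of $p$ is an invariant subspace. So the spectrum consists of one eigenvalue $-\tau+O(\omega)$ and the spectrum of $B_{22}+b_{21}p=B_{22}+O(\omega^2)$.

Let $\hat v=v/|v|$, let $G_0$ be the compression of $G$ to $v^\perp$, and let $g$ be the component of $G\hat v$ in $v^\perp$. Then $G_0$ is GOE, and $g\sim\mathcal N(0,I/d)$ is independent of it. With the bounded vector $a=\pi\hat v$, (21) gives

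$$B_{22}=\varsigma(G_0+ag^\top)-\varepsilon I+o(\omega).\tag{22}$$

Fix $t>0$, and consider $\zeta\in\mathbb C$ at distance at least $t$ from $[-2,2]$. Conditionally on $G_0$, the quantity $g^\top(\zeta-G_0)^{-1}a$ is a centered Gaussian of variance $O(1/d)$. It is Lipschitz in $\zeta$ and decays at infinity, so a finite net shows that it is uniformly small. The Sherman–Morrison formula gives

$$\|(\zeta-G_0-ag^\top)^{-1}\|\le C_t/\operatorname{dist}(\zeta,[-2,2]).$$

Hence, for each fixed $t>0$ and large $d$,

$$\|(\zeta-B_{22})^{-1}\|\le C_t/\omega\quad\text{if}\quad\operatorname{dist}\big(\zeta,[-\varepsilon-2\varsigma,-\varepsilon+2\varsigma]\big)\ge t\omega.\tag{23}$$

This bound survives the $O(\omega^2)$ perturbation, which proves the localization in (i).

If $N\ge\theta N_*$, then $\omega=O(\varsigma)$. The matrix $\varsigma^{-1}(B_{22}+b_{21}p+\varepsilon I)$ then differs from $G_0$ by a bounded rank-one matrix plus a matrix of norm $o(1)$. The normalized traces of its powers therefore tend to the semicircle moments. Its eigenvalues lie within $o(1)$ of $[-2,2]$, so their distribution tends to the semicircle law. This proves (i).

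Since $\varepsilon/\varsigma=2N_*/N$, part (iii) and the first claim of (ii) follow.

*Step 5: the basin.* Let $N\le(1-\theta)N_*$, so that $\varepsilon-2\varsigma\ge c\omega$. Cauchy's formula and (23) give $\|e^{tB_{22}}\|\le Ce^{-c_1\omega t}$. The norm $|\xi|_*=\sup_{t\ge0}e^{c_1\omega t}|e^{tB_{22}}\xi|$ is therefore uniformly equivalent to the Euclidean norm.

Work in the cap $|x-s|\le\lambda_d^{-1/2}$, with coordinates

$$y=\langle x,Vx\rangle-\langle s,Vs\rangle,\qquad \xi=\pi P(x-s).$$

We have $y=\langle v,x-s\rangle+O(|x-s|^2)$, so $|x-s|\asymp|y|+|\xi|$.

Put $u(x)=\mathsf P_xV^\top x$ and $r(z)=\mathrm{MLP}(z)-V^\top z$. The first-token field equals $-y\,u(x)+\mathcal R(x)$, where

$$\mathcal R(x)=-\langle s,Vs\rangle\,u(x)+\mathsf P_x\,r(h(x)).$$

Here $\mathcal R(s)=0$, and the derivative of $\mathcal R$ at $s$ equals $\mathcal B$ on $T_s$.

The polynomial maps $\mathsf P_x,u(x),h(x)$ have first and second derivatives bounded independently of $d$ on the unit ball. Also $|r(h)|=|\langle s,Vs\rangle|\prec d^{-1/2}$. By (17) and (19), the derivative of $\mathcal R$ has norm $O_\prec(\omega)$ and varies by $o(\omega)$ along chords of the cap. Thus

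$$\mathcal R(x)=\mathcal BP(x-s)+o(\omega)|x-s|.$$

Since $\pi u=0$, we obtain

$$\dot y=-(\tau+o(1))\,y+O(\omega)|\xi|,\qquad \dot\xi=B_{22}\xi+o(1)|y|+o(\omega)|\xi|.$$

For a small constant $c_2>0$, the function $\mathcal V=|\xi|_*+c_2|y|$ therefore has upper derivative at most $-c\omega\mathcal V$ in the cap. It is comparable to $|x-s|$. A solution starting within $1/\lambda_d$ of $s$ thus stays in the cap and converges to $s$. □

**Proof of Theorem 4.1.** By (2), (17) and (20), uniformly in $\alpha\in[0,1/2]$,

$$A_s(\alpha)=-(1-\alpha)I-u(\alpha u+h)^\top+o(1).$$

The main term is a scalar plus a bounded rank-one matrix. Its eigenvalues are $-(1-\alpha)$ and $-1-d^{-1}\operatorname{tr}V^2+o(1)$, and both are at most $-1/2+o(1)$. By the Sherman–Morrison formula, its resolvent is uniformly bounded on $\operatorname{Re}\zeta\ge-1/4$. The $o(1)$ error therefore creates no eigenvalue there. The remaining claims follow from Theorem 3.2 and block triangularity. □

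**Proof of Theorem 4.2.** The penalized loss vanishes exactly when $W_2X=0$ and $W_2F=S$. By (10) and Lemma B.2, the matrix

$$W_2=SF^+\big(I-X\Gamma^{-1}X^\top\Pi^\perp\big)$$

is well defined and solves both equations. Its rows lie in the span of the columns of $F$ and $X$. It is therefore the solution of least norm, which is the limit of gradient flow from zero.

Let $e_i$ be the $i$-th coordinate vector and $c_i$ the scalar in Lemma B.2. Since $PSe_i=0$,

$$PJ(h)=PW_2D=PS\big(F^+D-c_ie_i\hat h^\top\big)-PSF^+X\,\Gamma^{-1}X^\top\Pi^\perp D .$$

The matrix in parentheses is target-even, has $d$ columns, and has norm $O_\prec(\eta)$. So the first term is $O_\prec(\eta)$ by (8). The second is $O_\prec(\delta\sqrt{N/d})=O_\prec(\eta)$ by (9). Since $\|M_\alpha\|\le3C_0$, formula (2) finishes the proof. □

**Proof of Corollary 4.3.** Fix a configuration and group its positions by target. In a fixed neighborhood, each logit between different groups lies at least $c\beta$ below the self-logit. So (1) is exponentially close in $C^1$, as $\beta\to\infty$, to the system in which tokens attend only within their own group.

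That system has the configuration as an exact equilibrium. Its Jacobian there does not depend on $\beta$, and is stable because the targets are stored. Its second derivatives are $O(\beta^2)$.

On a coordinate ball of radius $\beta^{-3}$, the derivative of (1) is thus within $O(1/\beta)$ of this Jacobian. The value of (1) at the center is exponentially small. The contraction principle gives a zero in the ball, and it is a hyperbolic sink. □

### B.3 Technical Lemmas

**Lemma B.1** (Random signs)**.** *Let $Y=[y_1,\dots,y_n]$ be $S$ or $d^{-1/2}W_1^\top$, with $n\le d^2$.*

(a) *Simultaneously for all weights $t_j\ge0$,*

$$\Big\|\sum_jt_jy_jy_j^\top\Big\|\prec\max_jt_j+d^{-1}\sum_jt_j .$$

(b) *Consider at most $d^{100d}$ matrix-valued functions $E$ of $(S,W_1)$, each with $n$ rows. Suppose that negating columns of $Y$ changes each by at most an overall sign. Then, simultaneously, $\|YE\|\prec\|E\|+d^{-1/2}\|E\|_F$.*

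*Proof.* Tool 1 and a union bound show that every column submatrix $Y_I$ satisfies

$$\|Y_I\|^2\le C_1\big(1+|I|\,d^{-1}\log d\big).\tag{24}$$

Apply this to $I=\{j:t_j>t\}$ and integrate over $0\le t\le\max_j t_j$. This proves (a).

For (b), the norms $\|YE\|$ have the same joint law as the norms $\|Y\operatorname{diag}(\epsilon)E\|$, where $\epsilon$ is an independent vector of uniform signs. Condition on $(S,W_1)$ and assume (24).

First let $E$ have rank at most $d$. For unit vectors $x,z$, consider

$$\sum_j\epsilon_j\langle y_j,x\rangle(Ez)_j.$$

Let $I=\{j:\langle y_j,x\rangle^2>2C_1d^{-1}\log d\}$. By (24), $\sum_{j\in I}\langle y_j,x\rangle^2\le2C_1$. So the indices in $I$ contribute at most $\sqrt{2C_1}\|E\|$.

By Hoeffding's inequality, the other indices contribute more than $t\|E\|$ with probability at most $2\exp(-t^2d/(4C_1\log d))$. Take $t=C\log d$. Now take a union bound over the family, and over $1/4$-nets of the unit spheres of $\mathbb R^d$ and of the row space of $E$. This gives $\|Y\operatorname{diag}(\epsilon)E\|\prec\|E\|$.

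For general $E$, split its singular value decomposition into at most $n$ blocks $E_k$ of $d$ consecutive singular values. Then

$$EE^\top=\sum_kE_kE_k^\top,\qquad \sum_k\|E_k\|^2\le\|E\|^2+\|E\|_F^2/d.$$

Apply the previous bound to every block and sum the squares. □

**Lemma B.2** (Even features)**.** *Assume (5) and (7). Then $F$ is injective and $\|F^+\|\le C$. For a scalar $c_i$ that depends only on $|h|$,*

$$\|\Pi DP'\|+\|F^+D-c_ie_i\hat h^\top\|\prec\sqrt{N/m}.$$

*Under (6), moreover, $H(F^\top F)^{-1}H^\top=\frac N{\kappa d}(I+O_\prec(\eta))$.*

*Proof.* Condition on the targets. For $w\sim\mathcal N(0,I)$, put

$$g_j=\langle w,h_j\rangle,\qquad a=(\psi(g_j))_{j\le N},\qquad \mathcal K=\mathbb E\,aa^\top.$$

Let $\rho_{jl}$ be the correlation of $g_j$ and $g_l$. For $j\ne l$, we have $|\rho_{jl}|\prec d^{-1/2}$. By Hermite expansion, even functions of $g_j$ and $g_l$ with bounded variances have covariance $O(\rho_{jl}^2)$. Odd ones have covariance $O(|\rho_{jl}|)$.

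*Lower bound.* Each Hermite degree contributes a positive semidefinite matrix to $\mathcal K$. The degrees at least four together contribute diagonal entries at least $c$, because $\psi$ is not a polynomial and the $|h_j|$ lie in a compact subset of $(0,\infty)$. Their off-diagonal absolute row sums are $O_\prec(N/d^2)=o(1)$. Hence $\mathcal K\succeq cI$.

We apply matrix Bernstein after truncating to the event that $|w|\le2\sqrt d$ and $\max_j|g_j|\le\log d$. Its complement has superpolynomially small probability and changes the expectations below negligibly. On this event, the isotropic vector $\bar a=\mathcal K^{-1/2}a$ satisfies $|\bar a|^2\prec N$. Therefore

$$\|\mathcal K^{-1/2}F^\top F\,\mathcal K^{-1/2}-I\|\prec\sqrt{N/m}.$$

In particular, $F^\top F\succeq\mathcal K/2$ and $\|F^+\|\le C$.

*Projections.* Let $B$ have rows $m^{-1/2}b(w_k)^\top$, where $\|\mathbb Ebb^\top\|\le C$, and $|b|^2\prec N$ on the truncation event. Bernstein's inequality for the average of $\bar ab^\top$ gives

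$$\|\Pi B\|\le\sqrt2\,\|\mathcal K^{-1/2}F^\top B\|\prec\sqrt{N/m}+\|\mathbb E\,ab^\top\|.\tag{25}$$

For $B=DP'$, take $b=\psi'(g_i)P'w$. Gaussian integration by parts gives

$$\mathbb E\,a_jb=\mathbb E[\psi'(g_j)\psi'(g_i)]\,P'h_j .$$

This vanishes for $j=i$. For $j\ne i$, the scalar factor is $O_\prec(d^{-1/2})$, because $\psi'$ is odd. So $\|\mathbb Eab^\top\|\prec\sqrt N/d$, and $\|\Pi DP'\|\prec\sqrt{N/m}$.

The radial column $D\hat h$ corresponds to $\chi=\psi'(g_i)g_i/|h|$, which is even in $g_i$. Set $c_i=\operatorname{Cov}(a_i,\chi)/\operatorname{Var}a_i$ and

$$b=\chi-c_ia_i-\frac{c'}N\sum_ja_j,$$

with $c'$ chosen so that $\mathbb Eb=0$. Both constants are bounded, since $\operatorname{Var}a_i\ge c$ and $\mathbb Ea_j\ge c$. Every $\mathbb Ea_jb=\operatorname{Cov}(a_j,b)$ is $O_\prec(1/d)$. Thus (25) gives

$$\big|F^+D\hat h-c_ie_i-c'N^{-1}\mathbf 1\big|\prec\sqrt{N/m}.$$

Since $|N^{-1}\mathbf 1|=N^{-1/2}\le\sqrt{N/m}$, combining the radial and tangent bounds proves the estimate for $F^+D$.

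*The last claim.* Assume (6) and put $\mu=\mathbb Ea$. The scalar Bernstein inequality, the covariance bounds and $|h_j|^2=1+O_\prec(1/d)$ show that every entry of $F^\top F-\kappa I-\mu\mu^\top$ is $O_\prec(m^{-1/2})$.

Let $E=(F^\top F)^{-1}-\kappa^{-1}I$, which is target-even. The resolvent identity gives $\|E\|\le C$ and $\|E\|_F\prec1+N/\sqrt m$. By (8),

$$\|HEH^\top\|\prec\sqrt{N/d}\,\big(1+N/\sqrt{md}\big)\le\eta N/d .$$

Finally, $HH^\top=\frac Nd(I+O_\prec(\eta))$, by Tool 1 and $H=VS-S\Lambda$. □

**Lemma B.3** (Coupling with the GOE)**.** *Under (5) and (6), there is a matrix $G$ on $h^\perp$, which is GOE conditionally on the targets, such that $4P'X^\top DP'=\varsigma G+O_\prec(\delta^2)$.*

*Proof.* Condition on the targets. The matrix equals $\frac2m\sum_kt_k\xi_k\xi_k^\top$, where $t_k=\psi'(\langle w_k,h\rangle)$ and $\xi_k=P'w_k$. The $t_k$ are i.i.d., bounded and symmetric. The $\xi_k$ are standard Gaussian vectors in $h^\perp$, independent of them.

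Relabel so that $t_1\ge\dots\ge t_m$. Put $k'=m+1-k$ and $\bar t_k=(t_k-t_{k'})/2$, so that $\bar t_{k'}=-\bar t_k$.

The quantity $m^{-1}\sum_k|t_k+t_{k'}|$ is the $L^1$ distance between the empirical distribution functions of $(t_k)$ and $(-t_k)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is $O_\prec(m^{-1/2})$. Hence $\sum_k|t_k-\bar t_k|\prec\sqrt m\le d$. By Lemma B.1(a), replacing $t_k$ with $\bar t_k$ costs $O_\prec(d/m)$.

For $k\le m/2$, the vectors $a_k,b_k=(\xi_k\pm\xi_{k'})/\sqrt2$ are independent standard Gaussians, and

$$\sum_k\bar t_k\xi_k\xi_k^\top=\sum_{k\le m/2}\bar t_k\big(a_kb_k^\top+b_ka_k^\top\big).$$

Let $\Sigma=\sum_{k\le m/2}\bar t_k^2\,b_kb_k^\top$. We have $\sum_{k\le m/2}\bar t_k^2=\frac{m\nu}2(1+O_\prec(m^{-1/2}))$, so Bernstein's inequality gives $\Sigma=\frac{m\nu}2(I+O_\prec(\delta))$.

Conditionally on $(t_k)$ and $(b_k)$, the matrix $Z=\big(\sum_{k\le m/2}\bar t_ka_kb_k^\top\big)\Sigma^{-1/2}$ is standard Gaussian. Our matrix is therefore

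$$\frac2m\sqrt{\frac{m\nu}2}\,(Z+Z^\top)+O_\prec(\delta^2)=\varsigma\,\frac{Z+Z^\top}{\sqrt{2d}}+O_\prec(\delta^2).\qquad\square$$

**Lemma B.4** (Training both layers)**.** *Assume (5) and (7). Suppose that $\Phi$ is injective and $\|\Phi^+\|+\|S\Phi^+\|\le C$. Then (4) converges to zero loss, and (12) holds.*

*Proof.* Let $\Phi_t$ be the feature matrix at time $t$. Put

$$R=W_2\Phi_t-S,\qquad E=R\Phi_t^+,\qquad \bar W=W_2-E.$$

Then $\bar W(0)=-E(0)=S\Phi^+$ and $\dot W_2=-R\Phi_t^\top$.

Consider the maximal interval on which $\int_0^t(\|\dot\Phi\|+\|\dot{\bar W}\|)\le c_0$, for a small constant $c_0$. There $\Phi_t$ is injective and $\|\Phi_t^+\|\le C$. We have

$$\dot E=-E\Phi_t\Phi_t^\top-\dot{\bar W}.$$

The homogeneous part is a contraction, so $\|E\|+\|W_2\|\le C$. Since $E\Phi_t=R$, the same equation gives

$$\tfrac12\tfrac d{dt}\|E\|_F^2\le-\|R\|_F^2+Cd\,\|\dot{\bar W}\|.$$

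Thus $\int\|R\|_F^2\le Cd$. Also $\dot{\mathcal L}\le-\|R\Phi_t^\top\|_F^2\le-c\mathcal L$, so $\|R\|_F$ decays exponentially. Together these bounds give $\int\|R\|_F\le C\sqrt d$.

Put $\rho=\sqrt{N/(md)}$. The chain rule and (7) give

$$\|\dot W_1\|_F\le C\rho\|R\|_F,\qquad \|\dot\Phi\|\le C\rho\|\dot W_1\|_F .$$

In $\dot{\bar W}$, the terms containing $\dot W_2$ cancel. Differentiating the pseudo-inverse leaves

$$\dot{\bar W}=-\bar W\dot\Phi\,\Phi_t^+-E(\Phi_t^+)^\top\dot\Phi^\top(I-\Phi_t\Phi_t^+),$$

so $\|\dot{\bar W}\|\le C\|\dot\Phi\|$. Therefore

$$\int\|\dot W_1\|_F\le C\sqrt{N/m},\qquad \int\big(\|\dot\Phi\|+\|\dot{\bar W}\|\big)\le Cd^{-1/2}.$$

For large $d$, the interval is thus all of $[0,\infty)$. Both matrices converge, $R\to0$, and $\|W_2(\infty)-S\Phi^+\|\le Cd^{-1/2}$.

Since $\sigma'$ and $\sigma''$ are bounded, the derivative of the feature map at any $|z|\le2$ changes by at most

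$$Cm^{-1/2}\big(1+\max_k|w_k|\big)\,\|W_1(\infty)-W_1(0)\|_F\le C\delta\sqrt{N/m}.$$

Both errors are $O(\eta\omega)$, which proves (12). □
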